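\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ep}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Cmult}{C_{\mathrm{mul}}}

\title{A Short Proof that Replicability is Asymptotically Free\\ in Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm is $\rho$-replicable if two runs that share a random seed but see independent rewards draw the same arms with probability at least $1-\rho$. Komiyama, Ito, Yoshida and Koshino showed that the price of this property is added to the usual $\log T$ regret instead of multiplying it. We give a short proof of their theorem, for their algorithm, with their parameters and all three of their regret bounds. We fix an arbitrary dataset and show that the probability of departing from the run on noiseless rewards is at most linear in one number $Z$, the noise level of that dataset. Replicability follows from the mean of $Z$, and the regret bounds follow from its tail. The argument also permits narrower confidence bounds. For two arms with gap $\Delta$, these give regret $O((\log T+\rho^{-2})/\Delta)$, in which each term matches a known lower bound.
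\end{abstract}

\section{Introduction}\label{sec_intro}

An experiment is convincing when someone else can repeat it and see the same outcome, and many published experiments fail this test \citep{baker}. Adaptive experiments are especially hard to repeat, because their design depends on the data they collect.

The basic model of an adaptive experiment is the \emph{multi-armed bandit} problem \citep{robbins}. In each of $T$ rounds, a learner draws one of $K$ arms and observes a noisy reward. Its \emph{regret} is what it loses by not always drawing the best arm. If arm $i$ is worse than the best by $\Delta_i$, the optimal order of the regret is $\sum_{i\ge2}(\log T)/\Delta_i$ \citep{lai,auer2002}.

\subsection{Replicability}

Standard bandit algorithms react to every reward, so two runs in the same environment soon draw different arms. \citet{impagliazzo} call an algorithm \emph{replicable} if its output is likely to stay the same when the data are resampled and the random seed is kept. \citet{esfandiari} required this of the whole sequence of draws of a bandit algorithm. They achieved nonreplication probability $\rho$ with regret $K^2/\rho^2$ times the optimal order.

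\citet{komiyama} then showed that their Replicable Successive Elimination (RSE) algorithm has regret
\begin{equation}\label{eq_intro}
O\left(\sum_{i=2}^K\frac{1}{\Delta_i}\left(\log T+\frac{K^2\log(K(\log T)/\rho)}{\rho^2}\right)\right).
\end{equation}
The leading term as $T\to\infty$ does not involve $\rho$, so replicability is asymptotically free. Their theorem gives two more bounds for the same algorithm: one that is better when the gaps are comparable, and one that does not depend on the gaps.

\subsection{Main results}

We give a simpler proof of this theorem (Theorem~\ref{thm_main}), including all three bounds and the original range of parameters.

The original proof follows two noisy runs side by side. A general decomposition theorem expresses their disagreement through good events and conditional disagreement probabilities of decision variables. Four lemmas then control these terms for the two elimination rules of RSE. Concentration events are used at three accuracies, one for each rule and one for the regret.

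We instead compare one run with the \emph{noiseless run}, in which every reward equals its mean. The key step, Lemma~\ref{lem_point}, holds for every fixed dataset and makes no assumption on the noise:
\[
\Prob_{\text{seed}}[\text{the run departs from the noiseless run}]\le 3Z/w .
\]
Here $Z$ measures the estimation error in the dataset, and $w$ is determined by the widths of the confidence bounds. Averaging over the dataset proves replicability in one line. No decomposition theorem is needed, the replicability proof uses no concentration event, and one argument covers both rules.

This also explains why the two costs in \eqref{eq_intro} add. Replicability requires the width to exceed the \emph{mean} of $Z$ by a factor of order $K/\rho$. Small regret requires the width to exceed $Z$ with probability $1-1/T$. These are separate constraints, and only the second brings in $\log T$.

Section~\ref{sec_setup} fixes the model, Section~\ref{sec_alg} states the algorithm and the theorem, and Section~\ref{sec_point} states the key lemma. Section~\ref{sec_narrow} shows that the logarithm in the second term of \eqref{eq_intro} can be reduced to $\log K$; see Table~\ref{tbl_comp}. The whole proof of Theorem~\ref{thm_main} is in Appendix~\ref{app_main}. Its only outside ingredient is the textbook Lemma~\ref{lem_max}.

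\begin{table}[t]
\centering
\caption{Regret of $\rho$-replicable algorithms, as a multiple of $\sum_{i\ge2}1/\Delta_i$ and up to constants.}
\label{tbl_comp}
\vspace{0.5em}
\begin{tabular}{ll}
\toprule
Work & Factor\\
\midrule
\citet{esfandiari} & $K^2\rho^{-2}\log T$\\
\citet{deb} & $K\rho^{-2}(\log T)^2\log^3(KT/\rho)$\\
\citet{komiyama}, reproved as Theorem~\ref{thm_main} & $\log T+K^2\rho^{-2}\log(K(\log T)/\rho)$\\
Theorem~\ref{thm_narrow} & $\log T+K^2\rho^{-2}\log K$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}\label{sec_setup}

There are $T\ge2$ rounds and $K\ge2$ arms, with unknown means $\mu=(\mu_i)_{i\in[K]}$. For the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Let $\Delta_i=\mu_1-\mu_i$ and $\Delta=\Delta_2$. As in \citet{komiyama}, all gaps are at most a constant $S$. A random variable $\eta$ is $\sigma$-subgaussian if $\Ep[e^{\lambda\eta}]\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$.

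\begin{definition}[Dataset]
A dataset is an array $\mD=(r_{i,n})_{i\in[K],n\ge1}$, whose entry $r_{i,n}$ is the reward of the $n$-th draw of arm $i$. In a random dataset, the variables $r_{i,n}-\mu_i$ are independent and $\sigma$-subgaussian, where $\sigma>0$ is known.
\end{definition}

An algorithm with seed $U$ produces on $\mD$ a sequence of draws $I(U,\mD)\in[K]^T$. If arm $i$ occurs in it $N_i(T)$ times, then $\Regret(T)=\sum_{i\ge2}\Delta_iN_i(T)$.

\begin{definition}[$\rho$-replicability; \citealp{impagliazzo,esfandiari}]
An algorithm is $\rho$-replicable if $\Prob[I(U,\mD)\ne I(U,\mD')]\le\rho$ whenever $\mD$ and $\mD'$ are random datasets with the same law and $U,\mD,\mD'$ are independent.
\end{definition}

We need one standard fact about subgaussian variables.

\begin{lem}[Maximal inequality]\label{lem_max}
Let $M\ge2$, and let $Y$ be the maximum of at most $M$ random variables that are $\frac12$-subgaussian and possibly dependent. Then $\Ep[Y]\le\sqrt{(\log M)/2}$, and $\Prob[Y\ge z]\le Me^{-2z^2}$ for $z>0$.
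\end{lem}

Indeed, $\Ep[e^{\lambda Y}]\le Me^{\lambda^2/8}$. Jensen's inequality with $\lambda=\sqrt{8\log M}$ gives the first claim, and Markov's inequality with $\lambda=4z$ gives the second.

\section{An Elimination Algorithm for the $K$-armed Bandit Problem}\label{sec_alg}

This section recalls RSE (Algorithm~\ref{alg_rse}). Its parameters are a ratio $a\ge2$ and two widths $0<\alpha\le\beta$. Let
\[
n_p=\lceil 8\sigma^2a^{2p}\rceil,\qquad P=\min\{p\ge1:n_p\ge T\}=O(\log T).
\]
For every arm $i$, let $\hat\mu_i(p)$ be the average of $r_{i,1},\dots,r_{i,n_p}$. For $x\in\mathbb{R}^K$ and a set $\mA$ of at least two arms, define the gaps and their widths by
\begin{align*}
g_0(x,\mA)&=\text{the largest minus the second largest of }(x_k)_{k\in\mA}, & c_0&=\alpha,\\
g_i(x,\mA)&=\max_{k\in\mA}x_k-x_i\qquad(i\in\mA), & c_i&=\beta.
\end{align*}
The algorithm keeps a set $\mA_p$ of active arms. If $|\mA_p|\ge2$, it ends phase $p$ by performing one \emph{test} $(p,j)$ for each $j\in\{0\}\cup\mA_p$. The test \emph{fires} if
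\[
a^p\,g_j(\hat\mu(p),\mA_p)/c_j\ \ge\ 2+U_{p,j}.
\]
The seed $U=(U_{p,j})$ consists of independent uniform variables on $[0,1]$.

\begin{algorithm}[t]
\caption{Replicable Successive Elimination \citep{komiyama}}\label{alg_rse}
\begin{algorithmic}[1]
\State $\mA_1\gets[K]$.
\For{$p=1,\dots,P$}
  \State In a fixed order, draw the arms of $\mA_p$ until each has $n_p$ draws in total.
  \If{test $(p,0)$ fires}
    \State $\mA_{p+1}\gets\{\arg\max_{i\in\mA_p}\hat\mu_i(p)\}$. \Comment{Commit to the leader.}
  \Else
    \State $\mA_{p+1}\gets\mA_p\setminus\{i:\text{test }(p,i)\text{ fires}\}$. \Comment{Remove single arms.}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The leader is never removed, so the $P$ phases contain at least $T$ draws. The algorithm stops after $T$ draws. In the analysis we let it finish all phases and keep the first $T$ draws.

\citet{komiyama} choose the widths with the nonincreasing function\footnote{Their $\mathrm{Conf}^{\mathrm{max},a}(p)$ and $\mathrm{Conf}^{\mathrm{max},e}(p)$ are our $\alpha a^{-p}$ and $\beta a^{-p}$. As is usual for elimination, we take the maxima in their estimated gaps over the active arms.}
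\[
W(r)=\max\left\{\sqrt{\log(KTP)},\ \frac{\Cmult}{r}\sqrt{\log(18K^2P/r)}\right\}.
\]
Throughout, $O(\cdot)$ hides only constants that depend on $\sigma$, $S$, $a$ and $\Cmult$.

\begin{thm}[\citealp{komiyama}]\label{thm_main}
Suppose that $0<\rho\le1/2$, $a\ge2$ and $\Cmult\ge9/4$. Set $\alpha=W(\rho/2)$ and $\beta=W(\rho/(2(K-1)))$, and write $\ell=\log(K(\log T)/\rho)$. Then Algorithm~\ref{alg_rse} is $\rho$-replicable and satisfies
\begin{align}
\Ep[\Regret(T)]&=O\left(\sum_{i=2}^K\frac{\Delta_i}{\Delta^2}\left(\log T+\frac{\ell}{\rho^2}\right)\right),\label{eq_one}\\
\Ep[\Regret(T)]&=O\left(\sum_{i=2}^K\frac{1}{\Delta_i}\left(\log T+\frac{K^2\ell}{\rho^2}\right)\right),\label{eq_two}\\
\Ep[\Regret(T)]&=O\left(\sqrt{KT\left(\log T+\frac{K^2\ell}{\rho^2}\right)}\right).\label{eq_three}
\end{align}
\end{thm}

\section{Pointwise Bound of the Probability of Nonreplication}\label{sec_point}

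We attach two numbers to each dataset. The first says how far its estimates are from the truth. The second says how much this changes the behavior of the algorithm.

\begin{definition}[Noise level]
The noise level of a dataset is $Z=\max_{p\in[P]}Z_p$, where
\[
Z_p=\max_{i\in[K]}e_i(p)-\min_{i\in[K]}e_i(p),\qquad e_i(p)=a^p(\hat\mu_i(p)-\mu_i).
\]
\end{definition}

All arms enter this definition, whether or not they are active. Hence $Z$ does not depend on the seed.

\begin{definition}[Noiseless run]
Let $\mD^*$ be the dataset with $r_{i,n}=\mu_i$ for all $i$ and $n$. The noiseless run is the run on $\mD^*$. For a fixed dataset $\mD$, let $q(\mD)=\Prob_U[I(U,\mD)\ne I(U,\mD^*)]$.
\end{definition}

\begin{lem}[Pointwise bound]\label{lem_point}
Let $w>0$ satisfy $\alpha\ge w$ and $\beta\ge(K-1)w$. Then $q(\mD)\le3Z/w$ for every dataset $\mD$.
\end{lem}

Two runs with the same seed can differ only if one of them differs from the noiseless run. The probability of nonreplication is therefore at most $2\Ep[q(\mD)]$, which the lemma bounds by $6\Ep[Z]/w$.

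\section{Narrower Confidence Bounds}\label{sec_narrow}

The proof of Lemma~\ref{lem_point} bounds $q(\mD)$ by a weighted sum of the $Z_p$ before passing to their maximum. Taking expectations at that earlier step improves the theorem.

\begin{thm}\label{thm_narrow}
Suppose that $0<\rho\le1/2$ and $a\ge2$. Set
\[
w=8\sqrt{\log K}/\rho,\qquad \alpha=\max\bigl\{3\sqrt{\log(KTP/\rho)},\,w\bigr\},\qquad \beta=\max\{\alpha,\,(K-1)w\}.
\]
Then Algorithm~\ref{alg_rse} is $\rho$-replicable, and \eqref{eq_one}--\eqref{eq_three} hold with $\ell=\log K$.
\end{thm}

Since $y\log\log T\le y\log y+\log T$ for every $y>0$, Theorem~\ref{thm_main} already holds with $\ell=\log(K/\rho)$. The gain in Theorem~\ref{thm_narrow} is thus the removal of $\log(1/\rho)$.

\begin{remark}[Comparison with lower bounds]
For $K=2$, Theorem~\ref{thm_narrow} gives regret $O((\log T)/\Delta+1/(\rho^2\Delta))$. The first term has the order of the asymptotic lower bound of \citet{lai}. For the second, let $\rho<1/18$ and $\Delta\le1/8$. \citet[Theorem~2]{deb} show that every $\rho$-replicable algorithm has regret $\Omega(\min\{1/(\rho^2\Delta),T\Delta\})$ on one of the two Bernoulli instances with means $(1/2,1/2\pm\Delta)$.
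\end{remark}

\section{Related Work}\label{sec_related}

\citet{impagliazzo} defined replicability and obtained it by randomized rounding. They also described it in terms of a canonical output for each seed, a role played here by the noiseless run. \citet{esfandiari} used random thresholds for arm elimination, and observed that the decision about an arm is in doubt for only a constant number of phases. \citet{komiyama} added the commitment rule, reduced this number to one, and separated the two requirements on the width. The algorithm and Theorem~\ref{thm_main} are theirs, and our proof keeps the observation about a single doubtful phase. Our contribution is the pointwise bound and the analysis through the mean and tail of $Z$.

\paragraph{Other Replicable Bandit Algorithms}
\citet{bollini} gave a replicable UCB-type algorithm. \citet{deb} reduced the factor $K^2$ to $K$, up to logarithms, using the replicable vector mean estimator of \citet{hopkins}, and proved that this is optimal up to logarithms. Both analyses call a replicable estimator and divide $\rho$ among the phases. In their bounds $\rho^{-2}$ multiplies a power of $\log T$, so they do not imply Theorem~\ref{thm_main}. We know of no earlier proof of that theorem besides the original. \citet{chen} studied list replicability, which allows a short list of possible sequences of draws.

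\paragraph{Stability and Testing}
Lemma~\ref{lem_point} is a Lipschitz estimate at the single input $\mD^*$. It is in the spirit of Lipschitz continuity under shared randomness, which \citet{kumabe} studied for graph algorithms. For replicable testing of one coin, \citet{aamand} gave sample bounds that are tight up to constants.

\paragraph{Elimination Algorithms}
Our count of the draws of each arm (Lemma~\ref{lem_draws}) is the usual analysis of successive elimination \citep{evendar,auer2010}, written in terms of $Z$.

\section{Discussion}\label{sec_disc}

The guarantees of RSE follow from one inequality for a fixed dataset, together with the mean and the tail of one subgaussian maximum. We have treated the $K$-armed upper bounds of \citet{komiyama}, and have not revisited their lower bound or their extension to linear bandits. The factor $K^2$ comes from adding the contributions of $K-1$ arms in Lemma~\ref{lem_point}. Our argument does not settle whether the factor $K$ of \citet{deb} can be attained while keeping the $\log T$ term free of $\rho$.

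\appendix

\section{Proofs on Algorithm~\ref{alg_rse}}\label{app_main}

\subsection{Noise level}

For $i\ne k$, the difference $e_i(p)-e_k(p)$ is $\frac12$-subgaussian, because $2\sigma^2a^{2p}/n_p\le1/4$. The variable $Z$ is the maximum of at most $K^2P$ such differences, so Lemma~\ref{lem_max} gives
\begin{equation}\label{eq_Z}
\Ep[Z]\le\sqrt{\log(K^2P)/2},\qquad \Prob[Z\ge z]\le K^2Pe^{-2z^2}.
\end{equation}
When $\mu$ is replaced by $\hat\mu(p)$, every coordinate moves by an amount in one interval of length $a^{-p}Z_p$. So do the largest and the second largest coordinate in any set $\mA$. Each gap is the difference of two such quantities, and hence
\begin{equation}\label{eq_gap}
a^p\,\bigl|g_j(\hat\mu(p),\mA)-g_j(\mu,\mA)\bigr|\le Z_p\qquad\text{for all } j\in\{0\}\cup\mA .
\end{equation}

\subsection{Replicability of Algorithm~\ref{alg_rse}}

\begin{proof}[Proof of the replicability part of Theorem~\ref{thm_main}]
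Since $\Cmult\ge9/4$, Lemma~\ref{lem_point} applies with $w=\frac{9}{2\rho}\sqrt{\log(K^2P)}$. By \eqref{eq_Z}, the probability of nonreplication is at most
\[
2\Ep[q(\mD)]\le\frac{6\Ep[Z]}{w}\le\frac{2\sqrt2}{3}\,\rho<\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_point}]
We may assume $Z<\alpha/3$, since otherwise the bound is at least $1$. Let $\mA_p^*$ be the active set of the noiseless run in phase $p$. It contains arm $1$ and depends only on the seeds of earlier phases. For each test $(p,j)$ performed by that run, put
\[
X_{p,j}=a^pg_j(\mu,\mA_p^*)/c_j,\qquad \hat X_{p,j}=a^pg_j(\hat\mu(p),\mA_p^*)/c_j .
\]
By \eqref{eq_gap}, $|\hat X_{p,j}-X_{p,j}|\le Z_p/c_j<1/3$. Say that the test \emph{flips} if exactly one of these two numbers is at least $2+U_{p,j}$.

If no test flips, then by induction on $p$ the run on $\mD$ has the active sets $\mA_p^*$, and so makes the same draws. (When both runs commit, arm $1$ has a true lead of at least $2\alpha a^{-p}>Za^{-p}$, so both choose it.)

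The threshold $2+U_{p,j}$ is uniform on $[2,3]$ and independent of $\mA_p^*$. Thus, given $\mA_p^*$, the test can flip only if $X_{p,j}\in J:=(5/3,10/3)$, and then with probability at most $Z_p/c_j$.

Removing arms other than $1$ does not decrease any true gap, so $X_{p+1,j}\ge2X_{p,j}$. Each sequence $(X_{p,j})_p$ therefore visits $J$ at most once, and $X_{p,1}=0$ never does. Let $\lambda_p=\sum_j\Prob_U[X_{p,j}\text{ is defined and lies in }J]/c_j$. A union bound gives
\begin{equation}\label{eq_weights}
q(\mD)\le\sum_{p=1}^P\lambda_pZ_p,\qquad\text{where}\qquad\sum_{p=1}^P\lambda_p\le\frac1\alpha+\frac{K-1}{\beta}\le\frac2w .
\end{equation}
In particular, $q(\mD)\le2Z/w$.
\end{proof}

\subsection{Regret bound of Algorithm~\ref{alg_rse}}

\begin{lem}[Number of draws]\label{lem_draws}
Suppose that $\alpha\ge\sqrt{\log(KTP)}$. For each $i\ge2$, we have $\Ep[N_i(T)]=O(m_i^2)$, where $m_i=\min\{\alpha/\Delta,\ \beta/\Delta_i\}$.
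\end{lem}

\begin{proof}[Proof of the regret part of Theorem~\ref{thm_main}]
The definition of $W$ and $P=O(\log T)$ give
\begin{equation}\label{eq_widths}
\alpha^2=O(\log T+\ell/\rho^2),\qquad\beta^2=O(\log T+K^2\ell/\rho^2).
\end{equation}
The two bounds in Lemma~\ref{lem_draws}, multiplied by $\Delta_i$ and summed, are then \eqref{eq_one} and \eqref{eq_two}. The second of them also gives $\Delta_i\Ep[N_i(T)]=O(\beta\sqrt{\Ep[N_i(T)]})$. By the Cauchy--Schwarz inequality, $\sum_i\sqrt{\Ep[N_i(T)]}\le\sqrt{KT}$, and \eqref{eq_three} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_draws}]
Suppose first that $Z\le\alpha$. While arm $1$ is active, \eqref{eq_gap} shows that it trails the leader by at most $\alpha a^{-p}$. An arm removed by either rule trails by at least $2\alpha a^{-p}$, so arm $1$ is never removed.

If arm $i$ survives phase $p$, then neither test $(p,0)$ nor test $(p,i)$ fired. Since $g_0(\mu,\mA_p)\ge\Delta$ and $g_i(\mu,\mA_p)=\Delta_i$, inequality \eqref{eq_gap} gives
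\[
a^p\Delta\le3\alpha+Z\le4\alpha,\qquad a^p\Delta_i\le3\beta+Z\le4\beta .
\]
Hence $a^p\le4m_i$ and $n_{p+1}\le1+128\sigma^2a^2m_i^2$. An arm that survives no phase is drawn at most $n_1$ times. In both cases $N_i(T)\le n_1+128\sigma^2a^2m_i^2$.

By \eqref{eq_Z}, the event $Z>\alpha$ has probability at most $K^2P/(KTP)^2\le1/T$, so it adds at most $1$ to $\Ep[N_i(T)]$. Finally, $m_i\ge\alpha/S\ge1/S$, and so $n_1+1=O(m_i^2)$.
\end{proof}

\section{Proofs on the Narrower Confidence Bounds}\label{app_narrow}

\begin{proof}[Proof of Theorem~\ref{thm_narrow}]
The widths satisfy the hypotheses of Lemma~\ref{lem_point}. Inequality \eqref{eq_weights} was proved for every dataset with $Z<\alpha/3$, and its weights $\lambda_p$ do not depend on the dataset. Lemma~\ref{lem_max} with $M=K^2$ gives $\Ep[Z_p]\le\sqrt{\log K}$. Together with \eqref{eq_Z}, this yields
\[
\Ep[q(\mD)]\le\Prob[Z\ge\alpha/3]+\sum_{p=1}^P\lambda_p\Ep[Z_p]
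\le K^2P\left(\frac{\rho}{KTP}\right)^2+\frac{2\sqrt{\log K}}{w}\le\frac\rho4+\frac\rho4 .
\]
The probability of nonreplication is at most $2\Ep[q(\mD)]\le\rho$.

For the regret, Lemma~\ref{lem_draws} applies. Since $\log(KTP/\rho)=O(\log T+(\log K)/\rho^2)$, the estimates \eqref{eq_widths} hold with $\ell=\log K$. The three bounds follow from these two facts exactly as for Theorem~\ref{thm_main}.
\end{proof}

\end{document}
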